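\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Q{{\bf Q}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\Ind{{\mathbb{I}}}
\def\e{\varepsilon}
\def\s{\sigma}
\def\w{\widehat}

\title{Controlled Asian options: early exercise caused by correlated volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies Asian options whose holder selects the averaging weights dynamically, within given bounds and with a fixed total. We ask whether it is optimal to use the weight as late as possible, as Merton's theorem for American calls suggests. We find a necessary and sufficient condition for this rule to be optimal for all such contracts with non-decreasing convex Lipschitz payoffs. The condition holds for averages of the price in the Black--Scholes model, but it can fail under stochastic volatility. In the Heston model with correlation $|\rho|<1$, a call on the controlled continuous average of the forward price has no early exercise premium if $\rho=0$. If $\rho\ne0$, the premium is positive for every positive strike and all non-degenerate constant bounds. For a choice of $N$ out of $n$ fixings of a martingale, we bound the premium of a call by a multiple of the Asian straddle price and find the best constant.
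\end{abstract}

\section{Introduction}
Many derivatives leave the timing of exercise to the holder: American options, multiple exercise options, swing contracts, and others; see, e.g., Carmona and Touzi (2008), Bardou {\it et al} (2010), Bender and Dokuchaev (2016). Sometimes this freedom has no value. By the theorem of Merton (1973), an American call on a stock without dividends need not be exercised early. For a non-negative interest rate, this holds in every model where the discounted price is a martingale.

Dokuchaev (2013) introduced controlled options with the payoff
\[
g\Bigl(\int_0^Tu(t)f(S(t),t)\,dt\Bigr),
\]
where $S$ is the stock price and the holder selects a bounded adapted weight $u$ with $\int_0^Tu\,dt=1$. He obtained an analog of Merton's theorem for the Black--Scholes model and linear $g$: for suitable $f$, the weight should be used at the maximal rate at the end of the period. For non-linear $g$, including the controlled Asian call, he represented the price as a limit of solutions of degenerate Bellman equations with three state variables.

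This paper asks whether Merton's theorem holds for the controlled Asian call. One may expect a positive answer in every model. Indeed, all controlled averages of a square integrable martingale have the same mean, and the latest schedule gives the largest variance. However, the answer depends on the model.

We give a necessary and sufficient condition for the latest schedule to be optimal for all contracts and all non-decreasing convex Lipschitz $g$ (Theorem \ref{ThC}). It covers stochastically monotone Markov submartingales. In particular, it solves Dokuchaev's control problem explicitly for convex $g$ and $f(x,t)=x$ or $f(x,t)=(x-K)^+$. The condition fails in a class of one-factor models where the volatility is correlated with the price and has a wide enough range (Theorem \ref{ThSV}).

The main result is for the Heston model with $|\rho|<1$ and continuous averaging of the forward price. If $\rho\ne0$, then the latest schedule is suboptimal for {\em every} positive strike and {\em all} non-degenerate constant bounds on the weight (Theorem \ref{ThH}). The forward price here is a true martingale, so the effect differs from the early exercise caused by bubbles in Cox and Hobson (2005). Finally, for the choice of $N$ out of $n$ fixings of a martingale, we find a sharp bound for the premium of a call (Theorem \ref{ThB}).

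Some related work should be mentioned. Bardou {\it et al} (2010) and Bender and Dokuchaev (2016) allow general models, but their payoffs are linear in the control. For American-style Asian options (Hansen and J{\o}rgensen (2000)), the holder stops a prescribed average and does not select its weights. Our use of the unused weight as a position in the asset follows the treatment of Asian and passport options as options on a traded account; see Shreve and Ve\v{c}e\v{r} (2000) and Ve\v{c}e\v{r} (2001). The convex order of averages with non-random weights was studied by Carr {\it et al} (2008) and Hirsch {\it et al} (2011), and our condition is close in spirit to the conditional monotonicity used in the latter book. Bergman {\it et al} (1996) showed that monotonicity and convexity of option prices hold for one-dimensional diffusions and can be lost under stochastic volatility. We are not aware of earlier results on the optimality of the latest schedule among adapted weights for non-linear $g$.

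Section \ref{SecD} describes the contracts, and Section \ref{SecM} describes the market. The criterion is stated in Section \ref{SecC}. Stochastic volatility is treated in Section \ref{SecSV}, and the model-free bound in Section \ref{SecB}. All proofs are collected in the Appendix.

\section{Controlled Asian options: definition and examples}\label{SecD}
Let $Z(t)=f(S(t),t)$, $t\in[0,T]$, be the quantity to be averaged, and let $\F_t$ be the filtration that represents the available information. The option pays $g(A_u)$ at time $T$, where $A_u$ is the average of $Z$ with the weight $u$. Throughout the paper, $g:\R\to\R$ is non-decreasing, convex, and Lipschitz. The main example is the call $g(x)=(x-K)^+$.

\subsection*{Continuous contracts}
Let $0\le d_0<1/T<d_1<+\infty$. The strict inequalities exclude the degenerate cases where the holder has no choice. The class $\U$ of admissible controls consists of the progressively measurable processes such that
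\[
u(t)\in[d_0,d_1],\qquad \int_0^Tu(t)\,dt=1,
\]
and $A_u=\int_0^Tu(t)Z(t)\,dt$. This is the contract of Dokuchaev (2013). The {\em latest control} is
\[
\w u(t)=\begin{cases}d_0,& t<T-\ell,\\ d_1,& t\ge T-\ell,\end{cases}
\qquad\hbox{where}\quad \ell=\frac{1-d_0T}{d_1-d_0}\in(0,T).
\]

\subsection*{Discrete contracts}
Let dates $0\le t_1<\dots<t_n\le T$ and numbers $0\le\alpha_j\le\beta_j$ be given, with $\sum\alpha_j\le1\le\sum\beta_j$. The class $\U$ consists of the vectors $u$ such that $u_j\in[\alpha_j,\beta_j]$ is $\F_{t_j}$-measurable and $\sum u_j=1$. We set $A_u=\sum u_jZ(t_j)$. The latest control $\w u$ is the admissible vector with the smallest partial sums.

For instance, if $\alpha_j=0$ and $\beta_j=1/N$, then the holder may decide, date by date, which $N$ of the $n$ fixings enter the average.

For both kinds of contracts, we write $\w A=A_{\w u}$.

\section{Market model}\label{SecM}
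We fix a pricing measure $\P$ with expectation $\E$, and a constant interest rate $r\ge0$. The filtration satisfies the usual conditions, and $\F_0$ is trivial. We always assume that $Z$ is a non-negative right-continuous submartingale. If $e^{-rt}S(t)$ is a positive right-continuous martingale, this covers
\begin{equation}\label{ex}
f(x,t)=x,\qquad e^{r(T-t)}x,\qquad (x-K)^+,\qquad e^{r(T-t)}(x-K)^+.
\end{equation}
The first two choices give the {\em spot price} and the {\em forward price}. Let
\[
c=e^{-rT}\sup_{u\in\U}\E g(A_u),\qquad \w c=e^{-rT}\E g(\w A).
\]
Here $c$ is the price of the controlled option, and $\w c$ is the price of a European Asian option with non-random weights. We call $c-\w c\ge0$ the {\em early exercise premium}.

\begin{definition}
The process $Z$ has the Merton property if $c=\w c$ for all continuous and discrete contracts and all $g$.
\end{definition}

On $[0,+\infty)$, each $g$ is a constant plus a positive mixture of calls. Hence, if the Merton property fails, it fails for a call.

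\section{A criterion for Merton's theorem}\label{SecC}
\begin{theorem}\label{ThC}
The process $Z$ has the Merton property if and only if
\begin{equation}\label{M}
\E\Bigl\{\bigl(Z(s_1)-Z(s_0)\bigr)\,\phi\Bigl(\sum_{i=1}^m\pi_iZ(s_i)\Bigr)\Bigm|\F_{s_0}\Bigr\}\ge0\quad\hbox{a.s.}
\end{equation}
for all $m\ge1$, all $0\le s_0<s_1<\dots<s_m\le T$, all numbers $\pi_i\ge0$, and all bounded continuous non-decreasing functions $\phi\ge0$.
\end{theorem}

Condition (\ref{M}) involves no controls. It says that $Z$ is still expected to rise if we learn that a future average will be large.

A real-valued Markov process is called stochastically monotone if its transition operators map bounded non-decreasing functions to non-decreasing functions. Examples are geometric Brownian motion, exponential L\'evy processes, and one-dimensional diffusions with Lipschitz coefficients.

\begin{corollary}\label{Cor}
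Let $S$ be a stochastically monotone Markov process with respect to $\F_t$. Let $f(\cdot,t)$ be non-decreasing for all $t$, or non-increasing for all $t$. Then the submartingale $Z$ has the Merton property. In particular, the price of a continuous contract is
\[
c=e^{-rT}\,\E\, g\Bigl(d_0\int_0^{T-\ell}Z(t)\,dt+d_1\int_{T-\ell}^TZ(t)\,dt\Bigr).
\]
\end{corollary}

Thus, in the Black--Scholes model, no Bellman equation is needed for convex $g$ and the functions (\ref{ex}).

\section{Early exercise under stochastic volatility}\label{SecSV}
In this section, $\F_t$ is generated by independent Wiener processes $w_1$ and $w_2$, $S(0)>0$, and
\[
dS(t)=S(t)\bigl(r\,dt+\s_t(\rho\,dw_1(t)+\bar\rho\,dw_2(t))\bigr),\qquad |\rho|<1,\quad\bar\rho=\sqrt{1-\rho^2}.
\]
The volatility $\s_t$ is a continuous process adapted to the filtration of $w_1$.

\subsection{General models}
\begin{theorem}\label{ThSV}
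\begin{itemize}
\item[(i)] If $\rho=0$, then the spot price and the forward price have the Merton property.
\item[(ii)] Let $\s_t=\s(Y(t))$ and $dY(t)=b(Y(t))dt+dw_1(t)$, where $b$ is Lipschitz and $\s:\R\to(0,+\infty)$ is smooth and non-decreasing. Assume that the forward price is a martingale and that
\[
\frac{\inf\s}{\sup\s}<|\rho|\,\bar\rho .
\]
Then the forward price does not have the Merton property.
\end{itemize}
\end{theorem}

If $\inf\s=0$ or $\sup\s=+\infty$, then the inequality in (ii) holds for all $\rho\ne0$. This applies to the Hull--White, lognormal SABR, and Scott models, whenever the forward price in them is a martingale.

\subsection{Case of the Heston model}
Theorem \ref{ThSV}(ii) gives a positive premium for some contract. In the model of Heston (1993), much more is true. Let $\s_t=\sqrt{v(t)}$, where
\[
dv(t)=\kappa(\theta-v(t))\,dt+\xi\sqrt{v(t)}\,dw_1(t),\qquad \kappa,\theta,\xi,v(0)>0.
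\]
The Feller condition is not required. The forward price is a martingale for all these parameters.

\begin{theorem}\label{ThH}
Consider the Heston model, any continuous contract, and a call with any strike $K>0$.
\begin{itemize}
\item[(i)] If $Z$ is the forward price, then $c>\w c$ if and only if $\rho\neq0$.
\item[(ii)] If $Z$ is the spot price and $\rho<0$, then $c>\w c$ for every $r\ge0$.
\end{itemize}
\end{theorem}

\begin{remark}{\rm
The mechanism is as follows. If $\rho<0$, a call far out of the money pays mainly after a rise of the volatility, and this rise initially pushes the price down. In the scenarios that matter to the holder, a fixing taken now is therefore better than one taken slightly later. If $\rho>0$, the same reasoning applies to a put, and put--call parity transfers it to the call. The proof finds the gain at large values of $v$ for $\rho<0$, and near $v=0$ for $\rho>0$.
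}\end{remark}

\begin{remark}{\rm
Theorem \ref{ThH} does not estimate the premium or identify the optimal control. It also leaves open the case of the spot price with $\rho>0$ and $r>0$.
}\end{remark}

\section{A model-free bound for the premium}\label{SecB}
For integers $n>N\ge1$, let
\[
\Lambda=\max_{0\le i\le\min(n-N,\,N-1)}\Biggl\{\frac12\sum_{l=1}^{\min(i,N-i)}\frac1{2l-1}+\Bigl(\frac iN-\frac12\Bigr)^+\Biggr\}.
\]
Note that $\Lambda=\frac14\log\min(N,n-N)+O(1)$.

\begin{theorem}\label{ThB}
Let $Z$ be a martingale, and let $g(x)=(x-K)^+$.
\begin{itemize}
\item[(i)] For a discrete contract with $n$ dates, $t_1>0$, $\alpha_j=0$, and $\beta_j=1/N$,
\[
c-\w c\le\Lambda\, e^{-rT}\,\E|\w A-K|.
\]
The constant $\Lambda$ is the best possible, even for $K=Z(0)$ and bounded positive continuous martingales.
\item[(ii)] For every continuous contract and $K=Z(0)$, the ratio $c/\w c$ is unbounded over the class of bounded positive continuous martingales.
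\end{itemize}
\end{theorem}

If $N=1$, then $\Lambda=0$, which is Merton's theorem. For $K=Z(0)$, statement (i) says that the supremum of $c/\w c$ over all models is $1+2\Lambda$. If $n-N\le N/2$, this supremum equals
\[
1+\Bigl(1+\frac13+\dots+\frac1{2(n-N)-1}\Bigr).
\]
In particular, one spare date can almost double the price, however large $N$ is. Statement (ii) reflects the classical fact that martingale transforms (Burkholder (1966)) are unbounded in $L_1$, and the proof uses the standard double-or-nothing type of example.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

{\it Proof of Theorem \ref{ThC}.} We first note that (\ref{M}) extends to $\phi(x+\sum\pi_iZ(s_i))$ with $\F_{s_0}$-measurable $x$ and $\pi_i\ge0$. This is clear if they take finitely many values, and the general case follows by dominated convergence. A further passage to the limit allows $\phi=\Ind_{(k,+\infty)}$.

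{\em Sufficiency.} By mollification, we may assume that $g\in C^1$. Consider a discrete contract and $u\in\U$. Let
\[
y_j=\sum_{l\le j}(u_l-\alpha_l),\qquad L=1-\sum_l\alpha_l,\qquad
\w y_j=\Bigl(L-\sum_{l>j}(\beta_l-\alpha_l)\Bigr)^+,\qquad 0\le j\le n.
\]
The sequence $\w y$ corresponds to $\w u$, and $\w y_j\le y_j$. For $0\le i\le n$, let
\[
y^i_j=\max(y_{\min(i,j)},\w y_j).
\]
This sequence runs from $0$ to $L$. Its increments lie in $[0,\beta_j-\alpha_j]$, since it is the maximum of two sequences with this property. Hence it defines a control $u^i\in\U$. We have $u^0=\w u$ and $u^n=u$, and the whole vector $u^i$ is $\F_{t_i}$-measurable for $i\ge1$.

Fix $i\ge1$. The variables $D_j=y^i_j-y^{i-1}_j$ are bounded, non-negative, and $\F_{t_i}$-measurable. They vanish for $j<i$ and for $j=n$. Convexity and summation by parts give
\[
g(A_{u^{i-1}})-g(A_{u^i})\ge g'(A_{u^i})\sum_{j=i}^{n-1}D_j\bigl(Z(t_{j+1})-Z(t_j)\bigr).
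\]
By the extended form of (\ref{M}) with $\phi=g'$, the $j$th term has non-negative conditional expectation given $\F_{t_j}$. Summing over $i$, we obtain $\E g(\w A)\ge\E g(A_u)$.

For a continuous contract, let $t_j=jT/n$ and $u_j=\int_{t_{j-1}}^{t_j}u(t)\,dt$. This vector is admissible for the bounds $\alpha_j=d_0T/n$ and $\beta_j=d_1T/n$, and $\w u$ is mapped to the latest discrete control. Since $Z$ is right-continuous and uniformly integrable, $\sum u_jZ(t_j)\to A_u$ in $L_1$. Hence the inequality passes to the limit.

{\em Necessity.} Changing $\phi$ if needed, we may assume that $\sum\pi_i=1$. Set $\pi_0=0$ and take $g$ with $g'=\phi$. Consider the contract with the dates $s_0,\dots,s_m$ and the bounds
\[
\alpha_i=(1-\e)\pi_i,\qquad \beta_i=\alpha_i+\e\Ind_{\{i\le1\}}.
\]
The latest control places the free weight $\e$ at $s_1$. Compare it with the control that places this weight at $s_0$ on an event $G\in\F_{s_0}$. With $\Sigma=\sum\pi_iZ(s_i)$, we get
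\[
\E\,\Ind_G\bigl[g((1-\e)\Sigma+\e Z(s_1))-g((1-\e)\Sigma+\e Z(s_0))\bigr]\ge0.
\]
Dividing by $\e$ and letting $\e\to0$, we obtain (\ref{M}). $\Box$

\medskip
{\it Proof of Corollary \ref{Cor}.} Let
\[
\Phi(x)=\E\Bigl\{\phi\Bigl(\sum\pi_iZ(s_i)\Bigr)\Bigm|S(s_1)=x\Bigr\}.
\]
Integrate out $S(s_m),\dots,S(s_2)$ one at a time. By stochastic monotonicity, each step preserves monotonicity in all remaining variables. Hence $\Phi$ is monotone in the same direction as $f(\cdot,s_1)$. Two such functions of one random variable have non-negative covariance. Therefore, the left-hand side of (\ref{M}) is at least
\[
\E\{Z(s_1)-Z(s_0)|\F_{s_0}\}\;\E\{\Phi(S(s_1))|\F_{s_0}\}\ge0.\qquad\Box
\]

\medskip
{\it Proof of Theorem \ref{ThSV}.} (i) Given the whole path of $w_1$, the process $S$ is a geometric Brownian motion with non-random time-dependent volatility. The previous proof gives (\ref{M}) with $\F_{s_0}$ enlarged by this path. It remains to take the conditional expectation given $\F_{s_0}$.

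(ii) Choose $y_1<y_2<y_3$ such that the values $\s_i=\s(y_i)$ satisfy
\[
\s_1<|\rho|\s_2,\qquad \s_2<\bar\rho\,\s_3.
\]
Suppose that the forward price $Z$ has the Merton property, and let $X=\log Z$. We have $\P(Y(T/2)<y_1)>0$. Apply the Markov property at $T/2$ and the extended form of (\ref{M}) with the weight $1/Z(T/2)$. It follows that there is $y_0<y_1$ such that the model started from $(Z,Y)=(1,y_0)$ satisfies
\[
\E\{(Z(t)-Z(s))\Ind_{\{X(\e)>k\}}|\F_s\}\ge0
\]
for all rational $k$ and all rational $0\le s<t\le\e<T/2$. We work with this starting point. By continuity, $Z$ is a submartingale on $[0,\e]$ under $\P(\,\cdot\,|X(\e)>k)$. Since $Z$ is a $\P$-martingale, it is also a supermartingale on $[0,\e]$ under $\P(\,\cdot\,|X(\e)\le-k)$.

As $\e\to0$, the paths $(X(\e t),Y(\e t))_{t\in[0,1]}$ satisfy the large deviation principle in the uniform norm, with speed $1/\e$ and the good rate function
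\[
\frac12\int_0^1\Bigl(\dot y^2+\frac{\dot\zeta^2}{\s(y)^2}\Bigr)dt,\qquad\hbox{where}\quad
\dot x=\rho\,\s(y)\dot y+\bar\rho\,\dot\zeta,\quad \zeta(0)=0.
\]
This is the Freidlin--Wentzell theorem in Azencott's form; see Baldi and Caramellino (2011). It applies because the coefficients are locally Lipschitz, the rescaled drift tends to zero locally uniformly, and paths of bounded cost stay in a bounded set.

Let $\rho<0$, and consider the paths of minimal cost with $x(1)\ge k>0$. Since $x(1)$ depends only on $(y(1),\zeta(1))$, they are geodesics of the metric $dy^2+\s(y)^{-2}d\zeta^2$, and they have a common speed $\nu$. Thus each of them satisfies, for some constant $p$,
\[
\dot\zeta=p\,\s(y)^2,\qquad \dot y^2+p^2\s(y)^2=\nu^2,\qquad \ddot y=-p^2\s(y)\s'(y)\le0.
\]
A competing path can first move $y$ to $y_3$ and then change only $\zeta$. Hence $\nu\le C+k/(\bar\rho\s_3)$, where $C$ does not depend on $k$. Fix a rational $k$ so large that $\nu<k/\s_2$.

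Since $|\dot x|\le\s(y)\nu$, every minimizer rises above $y_2$. Therefore $|p|\le\nu/\s_2$. By concavity, $\dot y>0$ until $y_2$ is reached. For $t\le t_0=(y_1-y_0)/\nu$, we thus have $y(t)\in[y_0,y_1]$ and $\dot y\ge\nu\bar\rho$. Consequently,
\[
\dot x=\s(y)\bigl(\rho\dot y+\bar\rho p\,\s(y)\bigr)\le-\delta,\qquad\hbox{where}\quad
\delta=\s(y_0)\nu\bar\rho\,(|\rho|-\s_1/\s_2)>0.
\]
The constraints $x(1)>k$ and $x(1)\ge k$ give the same infimum of the cost, as one sees by adding a small linear function to $\zeta$. Hence the laws conditioned on $X(\e)>k$ concentrate near the minimizers. If $\tau$ is the first time when $Z=2$, then
\[
\limsup_{\e\to0}\E\{Z(\min(\e t_0,\tau))\,|\,X(\e)>k\}\le e^{-\delta t_0}<1.
\]
This contradicts the submartingale property.

If $\rho>0$, the change $(x,\zeta)\mapsto(-x,-\zeta)$ reduces the variational problem with $x(1)\le-k$ to the previous one. We obtain
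\[
\liminf_{\e\to0}\E\{Z(\e t_0)\,|\,X(\e)\le-k\}\ge e^{\delta t_0}>1,
\]
which contradicts the supermartingale property. $\Box$

\medskip
The proof of Theorem \ref{ThH} uses four lemmas. For both choices of $Z$, the pair $(Z,v)$ is a time-homogeneous Markov process, and $Z$ is proportional to its initial value. Let $\E_v$ denote the expectation for the initial values $Z(0)=1$ and $v(0)=v\ge0$. Set
\[
I=\int_0^\ell Z(t)\,dt,\qquad H_h(v,k)=\E_v\bigl[(Z(h)-1)\Ind_{\{I>k\}}\bigr].
\]

\begin{lemma}\label{L1}
Suppose that, for some $v\ge0$ and $h\in(0,\ell)$, the set $\{k>0: H_h(v,k)<0\}$ has positive Lebesgue measure. Then $c>\w c$ for all $K>0$ and all positive initial values.
\end{lemma}

{\it Proof.} Choose $k$ in this set that is not an atom of the law of $I$. We claim that $H_h$ is continuous at $(v,k)$. Let $v_n\to v$, and solve the equations with the same Wiener processes. By the comparison theorem,
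\[
\E\bigl(\sqrt{v_n(t)}-\sqrt{v(t)}\bigr)^2\le\E|v_n(t)-v(t)|=e^{-\kappa t}|v_n-v|.
\]
Hence $Z_n\to Z$ uniformly on $[0,\ell]$ in probability. Also $Z_n(h)\to Z(h)$ in $L_1$ by Scheff\'e's lemma. The claim follows. Thus $H_h<0$ on a non-empty open set $O\subset(0,+\infty)^2$.

Let $t_*=T-\ell$ and $\eta=(Z(t_*+h)-Z(t_*))\Ind_{\{\w A>K\}}$. By the Markov property,
\[
\E\{\eta|\F_{t_*}\}=Z(t_*)H_h(v(t_*),k_*),\qquad\hbox{where}\quad k_*=\frac{K-d_0\int_0^{t_*}Z(t)\,dt}{d_1Z(t_*)}.
\]
The diffusion $(Z,v)$ is locally uniformly elliptic in $(0,+\infty)^2$. By the support theorem of Stroock and Varadhan (1972), it stays with positive probability in any tube around any continuous path in this quadrant with the same starting point. Such a path can produce any positive values of $v(t_*)$ and $k_*$: fix the end point so that $d_1k_*Z(t_*)=K$ if $d_0=0$, and arrange that $d_1k_*Z(t_*)=d_0\int_0^{t_*}Z\,dt=K/2$ if $d_0>0$. Hence $(v(t_*),k_*)\in O$ with positive probability.

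Martingales of a Brownian filtration are continuous. Therefore, for some $s<t_*$, the event $G=\{\E\{\eta|\F_s\}<0\}$ has positive probability. For small $\e>0$, the control
\[
u=\w u+(d_1-d_0)\Ind_G\bigl(\Ind_{[t_*-\e,\,t_*)}-\Ind_{[t_*+h,\,t_*+h+\e)}\bigr)
\]
is admissible. By convexity and the continuity of $Z$ in $L_1$,
\[
\E(A_u-K)^+-\E(\w A-K)^+\ge\E\,\Ind_{\{\w A>K\}}(A_u-\w A)=-(d_1-d_0)\,\e\,\E[\Ind_G\eta]+o(\e).
\]
This is positive for small $\e$. $\Box$

\begin{lemma}\label{L2}
Let $\rho<0$, and let $Z$ be the spot price or the forward price. Then there exist $p>1$, $h\in(0,\ell)$, and $v>0$ such that $\E_v[Z(h)I^p]<\E_vI^p<+\infty$.
\end{lemma}

{\it Proof.} We show that the ratio of these expectations tends to zero as $v\to+\infty$. The normalized spot and forward prices differ by a factor between $1$ and $e^{r\ell}$, so it is enough to consider the forward price. The argument uses the explosion of moments in the Heston model; cf.\ Andersen and Piterbarg (2007).

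Let $\psi(t;p,a)$ solve the Riccati equation
\[
\dot\psi=R(p,\psi),\quad \psi(0)=a,\qquad R(p,a)=\tfrac12p(p-1)+(\rho\xi p-\kappa)a+\tfrac12\xi^2a^2.
\]
If the solution exists on $[0,t]$, then
\begin{equation}\label{aff}
\E_v\bigl[Z(t)^pe^{av(t)}\bigr]=\exp\Bigl(\kappa\theta\int_0^t\psi(s;p,a)\,ds+v\,\psi(t;p,a)\Bigr);
\end{equation}
see Keller-Ressel and Mayerhofer (2015), Theorem 2.14 and Proposition 2.17. For $p=1$ and $a=0$, this formula gives the martingale property of $Z$ for any $\rho$.

We have $2R(p,a)=(\xi a+\rho p-\kappa/\xi)^2+D(p)$, where
\[
D(p)=p(p-1)-(\rho p-\kappa/\xi)^2\to+\infty\quad\hbox{as}\quad p\to+\infty.
\]
So the lifetime of $\psi(\cdot\,;p,0)$ tends to zero as $p\to+\infty$. The set of $p$ for which this solution exists on $[0,\ell]$ is open and contains $1$. Let $p_*>1$ be the smallest number above $1$ outside this set.

For $p>1$, the solution increases in $t$. For $p=p_*$, it tends to $+\infty$ not later than at time $\ell$. By continuous dependence on $p$, we get $\psi(\ell;p,0)\to+\infty$ as $p\uparrow p_*$. Since $\rho<0$, we can fix $p\in(1,p_*)$ such that $a_*=\psi(\ell;p,0)$ satisfies $p+\rho\xi a_*<0$.

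For small $h\ge0$, let $\chi(h)=\psi(h;p+1,\psi(\ell-h;p,0))$. Then $\chi(0)=a_*$ and
\[
\chi'(0)=R(p+1,a_*)-R(p,a_*)=p+\rho\xi a_*<0.
\]
Fix $h\in(0,\ell)$ with $\chi(h)<a_*$, and then $t'<\ell$ with $\psi(t';p,0)>\chi(h)$.

For all $t\le\ell$, we have $\E_v[Z(h)Z(t)^p]\le\E_v[Z(h)Z(\ell)^p]$. For $t\ge h$, this holds because $Z^p$ is a submartingale. For $t<h$, the left-hand side equals $\E_vZ(t)^{p+1}\le\E_vZ(h)^{p+1}$. By Jensen's inequality and two applications of (\ref{aff}),
\[
\E_v[Z(h)I^p]\le\ell^p\,\E_v[Z(h)Z(\ell)^p]=Ce^{v\chi(h)}.
\]
Similarly, $\E_vI^p\le\ell^p\E_vZ(\ell)^p<+\infty$. On the other hand, $\E_v\{I|\F_{t'}\}\ge(\ell-t')Z(t')$, and so
\[
\E_vI^p\ge(\ell-t')^p\,\E_vZ(t')^p=C'e^{v\psi(t';p,0)}.
\]
The positive constants $C$ and $C'$ do not depend on $v$. This proves the lemma. $\Box$

\medskip
In the next two lemmas, $Z$ is the forward price and $v(0)=0$. Let $X=\log Z$ and $V(t)=\int_0^tv(s)\,ds$. Then
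\begin{equation}\label{X}
X(t)=\frac\rho\xi\bigl(v(t)-\kappa\theta t\bigr)+\Bigl(\frac{\rho\kappa}\xi-\frac12\Bigr)V(t)+U(t),\qquad U(t)=\bar\rho\int_0^t\sqrt{v(s)}\,dw_2(s).
\end{equation}
We may write $U(t)=W(\bar\rho^2V(t))$, where $W$ is a Wiener process independent of $w_1$. The constants below do not depend on $\lambda$.

\begin{lemma}\label{L3}
There exists $C_0\ge1$ such that $\E_0e^{-\lambda I}\ge e^{-C_0\sqrt\lambda}$ for all $\lambda\ge1$.
\end{lemma}

{\it Proof.} Let $\tau$ be the first time when $v(t)=1$. For $\mu\ge1$, let $F(v)=\cosh z$, where $z=a\sqrt{\mu v}$ and $a>0$. This function is smooth in $v\ge0$. The generator of $v(t)$ maps it to
\[
a^2\mu\Bigl[\frac{\xi^2}8\Bigl(\cosh z-\frac{\sinh z}z\Bigr)+\frac{\kappa\theta}2\,\frac{\sinh z}z\Bigr]-\frac\kappa2\,z\sinh z .
\]
For $v\in[0,1]$, this is at least $[a^2\mu\min(\xi^2/8,\kappa\theta/2)-\kappa a\sqrt\mu/2]F(v)$. Fix $a$ so large that the last expression is at least $\mu F(v)$ for all $\mu\ge1$. Then $e^{-\mu t}F(v(t))$ stopped at $\tau$ is a bounded submartingale, and
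\begin{equation}\label{tau}
\E_0e^{-\mu\tau}\ge1/F(1)\ge e^{-a\sqrt\mu}.
\end{equation}

Let $\tau'=\min(\tau,\ell)$, and consider the events
\[
G_1=\{\tau<+\infty,\ \ 1/2\le v\le2\ \hbox{on}\ [\tau,\tau+\ell]\},\qquad G_2=\{U\le1\ \hbox{on}\ [0,\tau']\}.
\]
On $\{\tau<+\infty\}$, the conditional probability of $G_1$ given $\F_\tau$ is a positive constant. The conditional probability of $G_2$ given $w_1$ is at least $\P(\max_{[0,\ell]}W\le1)>0$.

On $G_1$, (\ref{X}) gives $X\le{\rm const}+U$ on $[0,\ell]$. In addition, the clock $\bar\rho^2V$ has speed between $\bar\rho^2/2$ and $2$ on $(\tau',\ell)$. Hence, for a constant $C\ge1$,
\[
I\le C\tau+CJ\quad\hbox{on}\quad G_1\cap G_2,\qquad\hbox{where}\quad J=\int_0^\infty e^{\widetilde W(s)-s/2}\,ds.
\]
Here $\widetilde W$ is the increment process of $W$ after time $\bar\rho^2V(\tau')$. It is independent of $(w_1,\Ind_{G_2})$. By the identity of Dufresne (1990), $2/J$ has the standard exponential law. Therefore
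\[
\E e^{-C\lambda J}\ge e^{-2C\sqrt\lambda}\,\P(2/J>\sqrt\lambda)=e^{-(2C+1)\sqrt\lambda}.
\]
Together with (\ref{tau}) for $\mu=C\lambda$, this proves the lemma. $\Box$

\begin{lemma}\label{L4}
If $\rho>0$, then $\E_0[(Z(h)-1)e^{-\lambda I}]>0$ for some $\lambda\ge1$ and $h\in(0,\ell)$.
\end{lemma}

{\it Proof.} Suppose the contrary. For $\lambda\ge1$, let $\Q$ be the probability measure with the density $e^{-\lambda I}/\E_0e^{-\lambda I}$. Then
\begin{equation}\label{neg}
\E_\Q X(t)\le\E_\Q Z(t)-1\le0,\qquad 0<t<\ell.
\end{equation}
We show that (\ref{neg}) keeps the variance too small to be consistent with Lemma \ref{L3}.

Given $w_1$, the process $U$ is centered Gaussian with covariance $\bar\rho^2V(\min(s,t))$. Gaussian integration by parts gives
\[
\E_0\{U(t)e^{-\lambda I}|w_1\}=-\lambda\bar\rho^2\,\E_0\Bigl\{e^{-\lambda I}\int_0^\ell Z(s)V(\min(s,t))\,ds\Bigm|w_1\Bigr\}.
\]
Hence $\E_\Q U(t)\ge-\E_\Q[\lambda IV(t)]$.

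Split the last expectation according to whether $\lambda I\le2C_0\sqrt\lambda$. We use Lemma \ref{L3}, the bound $\E_0V(t)\le\theta t$, and the fact that $ze^{-z}$ decreases for $z\ge1$. With $m(t)=\E_\Q V(t)$, we obtain
\[
\E_\Q[\lambda IV(t)]\le2C_0\sqrt\lambda\,m(t)+2C_0\sqrt\lambda\,e^{-C_0\sqrt\lambda}\,\theta t\le2C_0\sqrt\lambda\,m(t)+\theta t.
\]
Insert these bounds and (\ref{neg}) into (\ref{X}). Since $\rho>0$, there is a constant $C_1$ such that
\[
m'(t)=\E_\Q v(t)\le C_1t+C_1\sqrt\lambda\,m(t),\qquad m(0)=0.
\]
Let $t_\lambda=6C_0/\sqrt\lambda$, with $\lambda$ so large that $t_\lambda<\ell$. By Gronwall's inequality, $m(t_\lambda)\le C_2/\lambda$ for a constant $C_2$. Hence the event $G=\{V(t_\lambda)\le2C_2/\lambda\}$ satisfies $\Q(G)\ge1/2$. By Lemma \ref{L3},
\begin{equation}\label{low}
\E_0[\Ind_Ge^{-\lambda I}]\ge\tfrac12e^{-C_0\sqrt\lambda}.
\end{equation}

We now bound the same expectation from above, assuming that $2C_2/\lambda\le1$. If $X\ge-1$ on $[0,t_\lambda]$, then $\lambda I\ge\lambda t_\lambda/e\ge2C_0\sqrt\lambda$. On the remaining part of $G$, the continuous martingale $X+V/2$ reaches $-1/2$ while its quadratic variation $V$ is at most $2C_2/\lambda$. By the exponential martingale inequality, this has probability at most $e^{-\lambda/(16C_2)}$. Therefore
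\[
\E_0[\Ind_Ge^{-\lambda I}]\le e^{-2C_0\sqrt\lambda}+e^{-\lambda/(16C_2)}.
\]
This contradicts (\ref{low}) for large $\lambda$. $\Box$

\medskip
{\it Proof of Theorem \ref{ThH}.} If $\rho=0$, then $c=\w c$ by Theorem \ref{ThSV}(i). If $\rho<0$, then Lemma \ref{L2} and Fubini's theorem give, for both choices of $Z$,
\[
\int_0^\infty pk^{p-1}H_h(v,k)\,dk=\E_v[(Z(h)-1)I^p]<0.
\]
If $\rho>0$ and $Z$ is the forward price, then $\E_0Z(h)=1$, and Lemma \ref{L4} gives
\[
\int_0^\infty\lambda e^{-\lambda k}H_h(0,k)\,dk=\E_0[(Z(h)-1)(1-e^{-\lambda I})]<0.
\]
In each case, Lemma \ref{L1} applies. $\Box$

\medskip
{\it Proof of Theorem \ref{ThB}.} (i) For $u\in\U$, let $q_j=1-\sum_{i<j}u_i$ be the weight unused before $t_j$. For the latest control, it equals $\w q_j=\min(1,(n-j+1)/N)$. Set $t_0=0$ and
\[
b_j=q_j/\w q_j,\qquad b_{n+1}=0,\qquad a_j=b_j-b_{j+1},\qquad M_j=\E\{\w A-K|\F_{t_j}\}.
\]
Then $a_j$ is $\F_{t_j}$-measurable and $\sum a_j=b_1=1$. We have
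\[
A_u=Z(0)+\sum_{j=1}^nq_j\bigl(Z(t_j)-Z(t_{j-1})\bigr),\qquad M_j-M_{j-1}=\w q_j\bigl(Z(t_j)-Z(t_{j-1})\bigr).
\]
Summation by parts gives
\begin{equation}\label{abel}
A_u-K=\sum_{j=1}^na_jM_j.
\end{equation}
By Jensen's inequality, $\E(a_jM_j)^+\le\E(a_jM_n)^+$. With $a^-=\max(-a,0)$, it follows that
\[
\E(A_u-K)^+\le\E\sum_j(a_jM_n)^+=\E M_n^++\E\Bigl[|M_n|\sum_ja_j^-\Bigr].
\]

Let us show that the maximum of $\sum a_j^-$ over all weight vectors is $\Lambda$. This sum is a convex function of $u$. So it is enough to consider the vertices of the set of weights, where $N$ dates are used in full and the others are skipped. Suppose that $i$ of the first $n-N$ dates are used, so that $i$ of the last $N$ dates are skipped.

For $j\le n-N$, we have $a_j=u_j\ge0$. For $j>n-N$, $b_j$ is the number of remaining fixings divided by the number of remaining dates. This ratio can increase only when a date is skipped. Let $x_l$ be the number of fixings that follow the $l$th skipped date, counted from the end, for $1\le l\le i$. These numbers can be any integers with $0\le x_1\le\dots\le x_i\le N-i$. The $l$th skipped date contributes
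\[
\frac{x_l}{x_l+l-1}-\frac{x_l}{x_l+l}=\frac{x_l}{(x_l+l)(x_l+l-1)}
\]
to $\sum a_j^-$, and it contributes zero if $x_l=0$. In particular, $i=N$ gives zero.

As a function of the integer $x_l$, the contribution is non-decreasing up to $l$ and decreasing afterwards. Hence the best choice is $x_l=\min(l,N-i)$. For $l\le N-i$, the contribution is then $1/(2(2l-1))$. If $N/2<i<N$, the remaining terms telescope to $i/N-1/2$. Thus the maximum is $\Lambda$, and the bound is proved.

To prove sharpness, take a non-random $u$ that attains the maximum. Then $\sum|a_j|=1+2\Lambda$. Fix $R>1$ and $\e>0$, and let $M_0=0$. Let $M_1=\pm\e$ with equal probabilities. For $j\ge1$, let $M_{j+1}=RM_j$ with probability $1/R$, and $M_{j+1}=0$ otherwise. Generate the $j$th step from the increment of a Wiener process over a short interval ending at $t_j$, these intervals being disjoint. In the filtration of this Wiener process, define
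\begin{equation}\label{Z}
Z(t)=K+\E\Bigl\{\sum_{j=1}^n\frac{M_j-M_{j-1}}{\w q_j}\Bigm|\F_t\Bigr\},\qquad K>0.
\end{equation}
This is a bounded continuous martingale, and it is positive if $\e$ is small given $R$. We have $\w A-K=M_n$ and $\E|M_n|=\e$.

The event that $M_j$ is the last non-zero term has probability $R^{1-j}(1+O(1/R))$. On this event, (\ref{abel}) gives $|A_u-K|=\e R^{j-1}(|a_j|+O(1/R))$. Since both averages have mean $K$,
\begin{equation}\label{ratio}
\frac{\E(A_u-K)^+}{\E(\w A-K)^+}=\frac{\E|A_u-K|}{\E|\w A-K|}\to\sum_j|a_j|\quad\hbox{as}\quad R\to+\infty.
\end{equation}
Hence $\Lambda$ cannot be decreased.

(ii) Let $t_j=T-2^{-j}\delta$ for $j\ge1$. On $[t_j,t_{j+1})$, let $u=d_0$ for odd $j$ and $u=d_1$ for even $j$. On $[0,t_1)$, let $u$ be the constant that makes the total weight equal to one. Since $d_0<1/T<d_1$, this control is admissible for small $\delta\in(0,\ell)$. Let $q_j=\int_{t_j}^Tu\,dt$ and $\w q_j=\int_{t_j}^T\w u\,dt$. The ratios $b_j=q_j/\w q_j$ alternate between
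\[
\frac{2d_0+d_1}{3d_1}\quad\hbox{and}\quad\frac{d_0+2d_1}{3d_1}.
\]
Fix $n$, replace $b_{n+1}$ by zero, set $a_j=b_j-b_{j+1}$, and define $Z$ by (\ref{Z}). This process is constant outside the $n$ short intervals. As their lengths tend to zero, $\w A-K\to M_n$ and $A_u-K\to\sum a_jM_j$ uniformly. By the calculation in (\ref{ratio}), the supremum of $c/\w c$ is at least
\[
\sum_{j=1}^n|a_j|\ge(n-1)\,\frac{d_1-d_0}{3d_1}.
\]
Since $n$ is arbitrary, the theorem follows. $\Box$

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andersen, L., and Piterbarg, V. (2007). Moment explosions in stochastic volatility models. {\it Finance and Stochastics} {\bf 11}, 29--50.

Baldi, P., and Caramellino, L. (2011). General Freidlin--Wentzell large deviations and positive diffusions. {\it Statistics and Probability Letters} {\bf 81}, 1218--1229.

Bardou, O., Bouthemy, S., and Pag\`es, G. (2010). When are swing options bang-bang? {\it International Journal of Theoretical and Applied Finance} {\bf 13}, 867--899. arXiv:0705.0466.

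Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. {\it Mathematical Finance} {\bf 26}, 461--491. arXiv:1305.3988.

Bergman, Y.Z., Grundy, B.D., and Wiener, Z. (1996). General properties of option prices. {\it Journal of Finance} {\bf 51}, 1573--1610.

Burkholder, D.L. (1966). Martingale transforms. {\it Annals of Mathematical Statistics} {\bf 37}, 1494--1504.

Carmona, R., and Touzi, N. (2008). Optimal multiple stopping and valuation of swing options. {\it Mathematical Finance} {\bf 18}, 239--268.

Carr, P., Ewald, C.-O., and Xiao, Y. (2008). On the qualitative effect of volatility and duration on prices of Asian options. {\it Finance Research Letters} {\bf 5}, 162--171.

Cox, A.M.G., and Hobson, D.G. (2005). Local martingales, bubbles and option prices. {\it Finance and Stochastics} {\bf 9}, 477--492.

Dokuchaev, N. (2013). Controlled options: derivatives with added flexibility. arXiv:1012.1412 (2010). Journal version in {\it International Journal of Theoretical and Applied Finance} {\bf 16}.

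Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. {\it Scandinavian Actuarial Journal}, 39--79.

Hansen, A.T., and J{\o}rgensen, P.L. (2000). Analytical valuation of American-style Asian options. {\it Management Science} {\bf 46}, 1116--1136.

Heston, S.L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. {\it Review of Financial Studies} {\bf 6}, 327--343.

Hirsch, F., Profeta, C., Roynette, B., and Yor, M. (2011). {\it Peacocks and Associated Martingales, with Explicit Constructions.} Springer, Milan.

Keller-Ressel, M., and Mayerhofer, E. (2015). Exponential moments of affine processes. {\it Annals of Applied Probability} {\bf 25}, 714--752. arXiv:1111.1659.

Merton, R.C. (1973). Theory of rational option pricing. {\it Bell Journal of Economics and Management Science} {\bf 4}, 141--183.

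Shreve, S.E., and Ve\v{c}e\v{r}, J. (2000). Options on a traded account: vacation calls, vacation puts and passport options. {\it Finance and Stochastics} {\bf 4}, 255--274.

Stroock, D.W., and Varadhan, S.R.S. (1972). On the support of diffusion processes with applications to the strong maximum principle. {\it Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability} {\bf 3}, 333--359.

Ve\v{c}e\v{r}, J. (2001). A new PDE approach for pricing arithmetic average Asian options. {\it Journal of Computational Finance} {\bf 4}, 105--113.

\endgroup
\end{document}
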